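# Causal Estimability with Conditional Distributions: A Complete Criterion for Markovian Diagrams with Ancestral Inputs on Countably Infinite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification asks whether a causal diagram and a collection of distributions determine a causal effect. We ask when samples from those distributions can estimate the effect consistently. We consider positive models without unobserved confounders, with countably infinite domains. The inputs may be observational, experimental and conditional. They must be ancestral, meaning that each study records or sets the parents of the variables it records. In this setting, we show that a consistent estimator exists if and only if certain finite systems of linear inequalities, built from the diagram and the list of inputs, are infeasible. Certificates of infeasibility yield an explicit estimator. A solution of one of the systems defeats every estimator, even under adaptive sampling. Finally, we prove that deciding estimability in this setting is 2EXPTIME-complete, even for identifiable effects, and takes polynomial time on triangle-free diagrams.

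## 1 Introduction

Evidence about a causal effect $P_{\mathbf x}(\mathbf y)$ is often spread over several studies, each with its own interventions and its own way of selecting units [1]. The usual first step is to check that the effect is identifiable. A positive answer is commonly taken to mean that enough data will reveal it [13]. Two bodies of work bear on this reading.

The first enlarges the set of identifiable effects. Graphical algorithms handle observational data [15], collections of experiments [11], and marginal and conditional inputs [9]. Lee and Bareinboim [10] combined these algorithms with matrix equations, and do-calculus alone is now known to be incomplete for marginal inputs [7]. The resulting formulae solve equations among the inputs, and [10] closes by asking how to estimate formulae that invert matrices.

The second examines what identification guarantees. An identifiable effect can be a discontinuous function of the data [12, 2], and uniformly consistent procedures can fail to exist [14]. Neither failure rules out consistency at each fixed model. In abstract statistical models, identifiability does not imply even this weaker property [6], and topological conditions for it are known [8, 5]. We know of no earlier procedure that decides it from a causal diagram and a list of conditional studies.

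To see what such a procedure must detect, consider the diagram

$$X\to Y,\qquad C\to X,\qquad C\to Y,\qquad C\to L_1,\qquad C\to L_2,$$

in which $P_x(y)=\sum_c P(y|x,c)P(c)$. A cohort study gives $P(Y|X,C)$, and a matched case-control study gives $P(X|Y,C)$. For any fixed $y_0$, the classical ratio argument [3] gives

$$P(x|c)=\frac1{N(c)}\frac{P(x|y_0,c)}{P(y_0|x,c)},\qquad N(c)=\sum_{x'}\frac{P(x'|y_0,c)}{P(y_0|x',c)}.$$

Design (a) adds the input $P(C|X)$. Design (b) instead adds $P(C|L_1)$, $P(C|L_2)$ and $P(C|L_1,L_2,X)$. Both identify the effect, since for fixed $x_0,l_1,l_2$,

$$\text{(a)}\ \ P(c)\propto\frac{P(c|x_0)}{P(x_0|c)},\qquad \text{(b)}\ \ P(c)\propto P(x_0|c)\,\frac{P(c|l_1)P(c|l_2)}{P(c|l_1,l_2,x_0)}. \tag{1}$$

On countably infinite domains, design (a) admits a consistent estimator and design (b) admits none. Informally, samples bound $N(c)$ only from below. In (a), $N(c)$ multiplies the weight of $c$, so all truncation errors have the same sign. In (b), it divides the weight, and truncation errors of opposite signs compete.

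We determine exactly when this happens. All results concern positive Markovian models, countably infinite domains and ancestral inputs, as defined in Sec. 2. Our contributions are the following.

1. We give a necessary and sufficient condition for the existence of a consistent estimator, and construct one whenever it exists (Thm. 1).
2. We characterize the smaller class of effects that can be estimated to a prescribed accuracy with a stopping rule (Prop. 1).
3. We show that deciding estimability takes polynomial time on triangle-free diagrams (Prop. 2). On arbitrary Markovian diagrams it is 2EXPTIME-complete, even for identifiable effects (Thm. 2).

## 2 Preliminaries

Capital letters denote variables, lower case letters their values, and bold letters sets. The diagram $\mathcal G$ is *Markovian*: it is a directed acyclic graph over a finite set $\mathbf V$, without bidirected edges. Every variable has domain $\mathbb N=\{0,1,\dots\}$. A *model* $M$ consists of strictly positive kernels $P(w|\mathbf{pa}_W)$ for $W\in\mathbf V$. A *row* of a kernel is obtained by fixing $\mathbf{pa}_W$.

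The query is $\theta(M)=P_{\mathbf x}(\mathbf y)$, where $\mathbf Y$ is nonempty and disjoint from $\mathbf X$. Let $\mathbf Y^+$ consist of $\mathbf Y$ and its ancestors in $\mathcal G\setminus\mathbf X$. Then

$$\theta(M)=\sum_{\mathbf y^+\setminus\mathbf y}\ \prod_{W\in\mathbf Y^+}P(w|\mathbf{pa}_W). \tag{2}$$

**Inputs.** The inputs form a finite list $\mathbb D=\{P_{\mathbf Z_i}(\mathbf A_i|\mathbf B_i)\}_i$, where $\mathbf Z_i,\mathbf A_i,\mathbf B_i$ are disjoint. Put $\mathbf S_i=\mathbf A_i\cup\mathbf B_i$. We assume that each input is *ancestral* (cf. [9]), that is, $\mathrm{pa}(\mathbf S_i)\subseteq\mathbf S_i\cup\mathbf Z_i$. This holds in particular when a study records every variable that it does not set. As a function of $\mathbf a_i$,

$$P_{\mathbf z_i}(\mathbf a_i|\mathbf b_i)\propto\prod_{W\in\mathbf S_i}P(w|\mathbf{pa}_W). \tag{3}$$

**Estimators.** A *stratum* is a triple $(i,\mathbf z_i,\mathbf b_i)$. An estimator repeatedly chooses a stratum, possibly at random and using earlier draws, and receives a fresh draw from $P_{\mathbf z_i}(\mathbf A_i|\mathbf b_i)$. After $n$ draws it reports $\hat\theta_n\in[0,1]$. The query is *estimable* if some estimator satisfies $\hat\theta_n\to\theta(M)$ in probability for every model $M$. No rate or uniformity is required.

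**Convergence.** We give the set of models the product of the $\ell^1$ topologies on its rows. Positive probability vectors form a $G_\delta$ subset of $\ell^1$, so this space is Polish. Write $M_j\rightsquigarrow M$ if every input probability under $M_j$ converges to its value under $M$.

Scheffé's lemma says that probability mass functions converging pointwise to a probability mass function converge in total variation. It gives two facts.

- **(F1)** $\theta$ is continuous, and $M_j\to M$ implies $M_j\rightsquigarrow M$.
- **(F2)** If $M_j\rightsquigarrow M$, then the law of the first $n$ choices and draws of any estimator converges in total variation.

For (F2), there are countably many transcripts. The probability of each is a product of $n$ input probabilities and a factor that does not depend on the model.

## 3 Characterization of Estimability by Linear Inequalities

In this section, we state the criterion and reduce it to finite linear programs. We first single out the kernels that one input displays.

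**Definition 1 (Direct vertex).** A vertex $W$ is *direct* if, for some $i$, $W\in\mathbf A_i$ and $\mathcal G[\mathbf S_i]$ has no directed path from $W$ to $\mathbf B_i$.

In this case, the non-descendants of $W$ in $\mathcal G[\mathbf S_i]$ include $\mathbf B_i$, and conditioning on them gives the kernel of $W$. So each entry $P(w|\mathbf{pa}_W)$ is a ratio of the probabilities of two events in one stratum.

**Definition 2 (Obstruction).** An *obstruction at* $V$ consists of finite sets $H_W$, each with a distinguished element $0$, and real arrays $r_W(h_W|\mathbf h_{\mathrm{pa}(W)})$, for all $W\in\mathbf V$. Writing $r_{\mathbf S}=\sum_{W\in\mathbf S}r_W$, we require:

- **(O1)** For every input $i$, $r_{\mathbf S_i}(\mathbf h)$ does not depend on $\mathbf h_{\mathbf A_i}$.
- **(O2)** $r_W\equiv0$ for every direct $W$.
- **(O3)** $r_W(0|\mathbf 0)=0$ for every $W$.
- **(O4)** Every row of every $r_W$ has an entry $\le0$, and the row $r_V(\cdot|\mathbf 0)$ has an entry $<0$.

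If an obstruction at $V$ exists, we call $V$ *obstructed*.

The arrays describe a reweighting of the kernels on a logarithmic scale. By (O1), the inputs cannot see this reweighting. Condition (O4) lets every reweighted row keep total mass at most one.

**Theorem 1 (Estimability Criterion).** *Consider positive models on a Markovian diagram, with countably infinite domains and ancestral inputs. Then $P_{\mathbf x}(\mathbf y)$ is estimable if and only if no vertex of $\mathbf Y^+$ is obstructed. In that case, some estimator converges almost surely in every model.*

Sufficiency is proved in Sec. 4 and necessity in Sec. 5.

**Canonical form.** Fix $V$, and define in topological order

$$H_V^*=\{0,1\},\qquad H_W^*=\prod_{T\in\mathrm{pa}(W)}H_T^*\quad(W\ne V).$$

The distinguished element is the all-zero tuple. If there are $p$ directed paths from $V$ to $W$, then $|H_W^*|=2^p$. In particular, $H_W^*=\{0\}$ for non-descendants of $V$. For $W\neq V$, an element $h\in H_W^*$ is both a state of $W$ and a configuration of its parents.

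**Lemma 1.** *$V$ is obstructed if and only if some arrays on the sets $H_W^*$ satisfy (O1)–(O3) and*

$$r_V(1|\mathbf 0)=-1,\qquad r_W(h|h)\le0\quad(W\ne V,\ h\in H_W^*\setminus\{0\}). \tag{4}$$

*Proof.* Eq. (4) and (O3) imply (O4). Conversely, take an obstruction and define maps $\phi_W:H_W^*\to H_W$ in topological order. Put $\phi_W(0)=0$, and let $\phi_V(1)$ index a negative entry of $r_V(\cdot|\mathbf 0)$. For $W\ne V$ and $h\ne0$, let $\phi_W(h)$ index a nonpositive entry in the row $(\phi_T(h_T))_{T\in\mathrm{pa}(W)}$. Composing the arrays with these maps preserves (O1)–(O3). A positive rescaling then gives Eq. (4). ∎

We call such an obstruction *canonical*.

**The two designs.** In both designs of Sec. 1, only $Y$ is direct, so $r_Y=0$ and $Y$ is unobstructed.

In design (a), the input $P(X|Y,C)$ makes $r_X$ independent of $h_X$. Hence $X$ is unobstructed, and (O4) forces $r_X\le0$. The input $P(C|X)$ then gives $r_C=-r_X\ge0$, so $C$ is unobstructed too. The effect is estimable.

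In design (b), take $H_X=H_Y=\{0\}$ and let the other sets be $\{0,1\}$. Then

$$r_C=r_X=-h_C,\qquad r_Y=0,\qquad r_{L_k}=h_C-h_{L_k}\quad(k=1,2)$$

is an obstruction at $C$. The effect is not estimable.

The same failure occurs with five i.i.d. selection-biased samples. For each input, add a sink $E_i$ with parents $\mathbf B_i$, and replace the input by $P(\mathbf S_i|E_i)$. The stratum $E_i=0$ is a sample selected on $\mathbf B_i$ with unknown probabilities, and it determines the original input. Only $Y$ is direct, as before. The obstruction extends with $H_{E_i}=\{0,1\}$ and $r_{E_i}=-r_{\mathbf S_i}-\Lambda h_{E_i}$ for large $\Lambda$.

## 4 Iterated-Norm Estimators

We now turn the absence of an obstruction into a formula whose truncations are monotone. A *monomial* is a finite product of real powers of positive probabilities of events, each event lying within one stratum. The argument uses several copies of each variable, in the spirit of the inflation technique [16].

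Fix an unobstructed $V$ and a row $\mathbf{pa}_V^\circ$, and extend it to an assignment $\mathbf v^\circ$ of all variables. A *labeling* $\sigma$ consists of maps $\sigma_W:H_W^*\to\mathbb N$ with $\sigma_W(0)=w^\circ$. For a parent configuration $\mathbf g$, let $\sigma(\mathbf g)$ denote its coordinatewise image.

**Lemma 2.** *There are exponents $\beta_{W,h}\ge0$ and monomials $k(\sigma)$, whose form does not depend on the model, with the following property. In every model there is a constant $\kappa>0$ such that, for all labelings $\sigma$,*

$$P(\sigma_V(1)|\mathbf{pa}_V^\circ)\prod_{W\ne V,\ h\ne0}P\big(\sigma_W(h)\,|\,\sigma(h)\big)^{\beta_{W,h}}=\kappa\,k(\sigma). \tag{5}$$

*Proof.* Let $\mathcal L$ be the linear space of arrays on the sets $H_W^*$ that satisfy (O1)–(O3). By Lemma 1, the inequalities $r_W(h|h)\le0$ imply $r_V(1|\mathbf 0)\ge0$ on $\mathcal L$. Farkas' lemma gives $\beta_{W,h}\ge0$ such that the linear form

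$$r_V(1|\mathbf 0)+\sum_{W\ne V,\ h\ne0}\beta_{W,h}\,r_W(h|h)$$

vanishes on $\mathcal L$. As a form on all arrays, it is therefore a linear combination of the forms that define $\mathcal L$.

Evaluate this identity at $r_W(h|\mathbf g)=\log P(\sigma_W(h)|\sigma(\mathbf g))$. A form from (O1) is $r_{\mathbf S_i}(\mathbf h)-r_{\mathbf S_i}(\mathbf h')$, where $\mathbf h$ and $\mathbf h'$ differ only on $\mathbf A_i$. By Eq. (3), it becomes the logarithm of a ratio of two probabilities in one stratum. A form from (O2) becomes the logarithm of an entry of a direct kernel, which is also such a ratio. A form from (O3) becomes a number independent of $\sigma$. Exponentiating gives Eq. (5). ∎

**Eliminating the copies.** Process the pairs $(W,h)$ with $W\ne V$ and $h\ne0$, in reverse topological order of $W$. For $\beta=\beta_{W,h}>0$, apply the operation

$$F\ \longmapsto\ \Big(\sum_{\sigma_W(h)\in\mathbb N}F^{1/\beta}\Big)^{\beta}. \tag{6}$$

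For $\beta_{W,h}=0$, set $\sigma_W(h)=0$. Let $K(t)$ be the result of applying these operations to $k$, where $t=\sigma_V(1)$ is the remaining argument.

Consider the left side of Eq. (5). When $(W,h)$ is processed, the factors of the children of $W$ have already been removed. So $\sigma_W(h)$ occurs only in its own factor, and Eq. (6) replaces that factor by one. It follows that $P(t|\mathbf{pa}_V^\circ)=\kappa K(t)$, and hence

$$P(t|\mathbf{pa}_V^\circ)=\frac{K(t)}{\sum_{t'}K(t')}. \tag{7}$$

*Proof of Theorem 1, sufficiency.* Let $K_m$ be obtained by restricting every sum in Eq. (6) to $\{0,\dots,m\}$. By monotone convergence, applied to one operation at a time, $K_m(t)\uparrow K(t)$ and $\sum_{t\le m}K_m(t)\uparrow1/\kappa$.

An unknown probability $p>0$ can be estimated to any prescribed relative error with any prescribed confidence. To do so, draw until the event has occurred $s$ times, and let $T$ be the number of draws. Then $pT/s$ has mean one and variance at most $1/s$, so Chebyshev's inequality applies to the estimate $s/T$.

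The estimator works in stages. Stage $m$ treats every $V\in\mathbf Y^+$ and every row whose parent values are at most $m$. Only finitely many values $k(\sigma)$ enter the numbers $K_m(t)$ with $t\le m$. Estimate all these values within a factor $e^{\pm1/m}$, with total failure probability at most $2^{-m}$. Each stage ends almost surely.

The operations in Eq. (6) are monotone and positively homogeneous. So on success, each plug-in value $\hat K_m(t)$ is within a factor $e^{\pm1/m}$ of $K_m(t)$. Normalize $\hat K_m$ over $t\le m$ to estimate the row, and use a point mass at $0$ for rows not yet treated.

By Borel–Cantelli and Eq. (7), almost surely every estimated kernel entry converges to its true value. The product of the estimated kernels is a probability mass function on $\mathbf Y^+$. By Scheffé's lemma, its plug-in value in Eq. (2) converges to $\theta(M)$. After $n$ draws, report the value from the last completed stage, or $0$ if there is none. ∎

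This estimator does not need control over the design. If every stratum is sampled infinitely often, it can wait for the draws that it needs.

## 5 Hidden Mass and Inestimability

In this section, we show that an obstruction defeats every estimator. The construction moves probability to distant states that the inputs cannot detect.

### 5.1 Hiding Mass from the Inputs

**Lemma 3.** *Let $M^+$ be a model with kernels $P^+$. Let $\omega_W(w|\mathbf{pa}_W)>0$ be weights such that:*

1. *every row of $P^+\omega_W$ has sum at most one, with equality if $W$ is direct;*
2. *for each input, $\prod_{W\in\mathbf S_i}\omega_W$ does not depend on $\mathbf a_i$.*

*Then there are models $M_j\rightsquigarrow M^+$ whose kernel entries converge to those of $P^+\omega_W$. Moreover, $\theta(M_j)$ converges to the right side of Eq. (2) evaluated at $P^+\omega_W$.*

*Proof.* Add a state $\infty$ to every domain and define kernels $P^\infty$ as follows. If all parents are finite, use $P^+\omega_W$ and put the missing mass on $\infty$. If some parent is $\infty$, put all mass on $\infty$.

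Fix a stratum $(i,\mathbf z,\mathbf b)$ with finite values. It has $P^\infty_{\mathbf z}(\mathbf b)>0$. We claim that, given $\mathbf B_i=\mathbf b$, all of $\mathbf A_i$ is almost surely finite. Otherwise, in a configuration of positive probability, take the first vertex $W\in\mathbf S_i$ with value $\infty$. It lies in $\mathbf A_i$, and its parents are finite because the input is ancestral. Its row therefore has missing mass, so $W$ is not direct. Hence $\mathcal G[\mathbf S_i]$ has a directed path from $W$ to $\mathbf B_i$. The value $\infty$ propagates along this path, which is a contradiction.

By the claim, Eq. (3) and condition 2, we have $P^\infty_{\mathbf z}(\mathbf a|\mathbf b)=P^+_{\mathbf z}(\mathbf a|\mathbf b)$. Similarly, under $do(\mathbf x)$ the event $\mathbf Y=\mathbf y$ forces all of $\mathbf Y^+$ to be finite. So $P^\infty_{\mathbf x}(\mathbf y)$ equals the limit stated in the lemma.

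To obtain $M_j$, mix each row of $P^\infty$ with weight $1/j$ of a fixed positive distribution on $\mathbb N\cup\{\infty\}$. Then rename $\infty$ as $j$, and rename each integer $s\ge j$ as $s+1$. Before renaming, all interventional distributions converge in total variation to those of $P^\infty$. Any fixed values are unaffected by the renaming once $j$ is large. All three convergence statements follow. ∎

As a first consequence, call the query *certifiable* if, for each $\varepsilon>0$, some procedure stops almost surely in every model and has error at most $\varepsilon$ with probability at least $2/3$.

**Proposition 1.** *In the setting of Theorem 1, $P_{\mathbf x}(\mathbf y)$ is certifiable if and only if every vertex of $\mathbf Y^+$ is direct.*

*Proof.* Rejection sampling gives exact draws from any row of a direct kernel. If all vertices of $\mathbf Y^+$ are direct, we can therefore draw from $P_{\mathbf x}(\mathbf Y)$ and report an empirical frequency.

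Suppose that $V\in\mathbf Y^+$ is not direct. Take $M^+$ with $\theta(M^+)>1/2$, and apply Lemma 3 with $\omega_V=1/2$ and all other weights equal to one. Then $\theta(M_j)\to\theta(M^+)/2$. Take $\varepsilon=1/10$ and suppose that a valid procedure exists. For some $n$, it stops by time $n$ with a report within $\varepsilon$ of $\theta(M^+)$, with probability above $1/2$ under $M^+$. By (F2), this event also has probability above $1/2$ under $M_j$ for large $j$. There the error exceeds $\varepsilon$, which is a contradiction. ∎

Thus the effect in design (a) is estimable but not certifiable.

### 5.2 From an Obstruction to Inconsistency

A single discontinuity does not exclude consistent estimation. An obstruction gives more: it produces a jump of fixed size from every open set of models on which $\theta>1/2$.

**Lemma 4.** *Suppose that $V\in\mathbf Y^+$ is obstructed. Let $\mathcal O$ be an open set containing a model $M$, and let $\gamma>0$. Then there are a model $M^+$ and models $M_j\in\mathcal O$ such that $M_j\rightsquigarrow M^+$ and $\theta(M^+)<\theta(M)/2+\gamma$.*

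*Proof.* Let $P$ denote the kernels of $M$. There are $R\in\mathbb N$ and $\zeta>0$ such that $\mathcal O$ contains every model with

$$P'(w|\mathbf{pa}_W)\ge(1-\zeta)P(w|\mathbf{pa}_W)\quad\text{for all entries whose values are below }R. \tag{8}$$

Indeed, a basic neighborhood constrains finitely many rows, and $\|P'-P\|_1=2\sum_w(P-P')_+$ for each row. We also take $R$ larger than all values in $\mathbf x$ and $\mathbf y$.

Take a canonical obstruction at $V$. Enlarge the domain of each $W$ to the disjoint union of $\mathbb N$ and $H_W^*\setminus\{0\}$. Call the states in $\mathbb N$ *old*. Give them type $\tau=0$, and give each new state $h$ type $h$. Define kernels $P^0$ as follows.

- The parents of $V$ have only old states. Each row of $V$ is half its row in $M$ plus half a point mass at the new state of $V$.
- If $W\ne V$ has only old parent values, use its row in $M$.
- If $W\ne V$ has parent types $h\ne0$, use a point mass at the new state $h$.

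Under $do(\mathbf x)$, if $V$ is old then every variable is old. If $V$ is new, then so is some variable of $\mathbf Y$, because $V\in\mathbf Y^+$. Hence $P^0_{\mathbf x}(\mathbf y)=\theta(M)/2$.

Fix $0<\eta<\min(\zeta,1)$ and put

$$\omega_W(w|\mathbf{pa}_W)=c_W\,\eta^{-r_W(\tau(w)|\tau(\mathbf{pa}_W))}.$$

Here $c_W=1$ for direct $W$, $c_V=2(1-\eta)$, and $c_W=1-\eta$ otherwise. The vertex $V$ is not direct, by (O2) and Eq. (4). By (O1), these weights satisfy condition 2 of Lemma 3.

For direct $W$, (O2) gives $\omega_W=1$. For any other $W\ne V$, (O3) and Eq. (4) show that the rows of $P^0\omega_W$ have sum at most $1-\eta$. For $V$, the sum is $2(1-\eta)(\tfrac12+\tfrac\eta2)=1-\eta^2$.

Let $M^+$ mix each row of $P^0$ with weight $\delta$ of a fixed positive distribution. The weights $\omega_W$ take finitely many values, so condition 1 of Lemma 3 holds for small $\delta$. Decrease $\delta$ further so that

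$$\theta(M^+)<\theta(M)/2+\gamma\qquad\text{and}\qquad(1-\delta)(1-\eta)>1-\zeta.$$

Identify each enlarged domain with $\mathbb N$ by a bijection that fixes the old states below $R$, and apply Lemma 3. On entries with old values, $P^+\omega_W\ge(1-\delta)(1-\eta)P$. Hence $M_j$ satisfies Eq. (8) for all large $j$. ∎

The final step is a Baire category argument, a classical tool in the study of consistency (cf. [8, 5]).

*Proof of Theorem 1, necessity.* Suppose that a vertex of $\mathbf Y^+$ is obstructed and that $\hat\theta_n$ is consistent. The functions $\mu_n(M)=\mathbb E_M\hat\theta_n$ converge pointwise to $\theta$. They are continuous by (F1) and (F2). So the closed sets

$$\mathcal F_{n_0}=\{M:\ |\mu_n(M)-\theta(M)|\le1/20\ \text{ for all }n\ge n_0\}$$

cover the space of models. By Baire's theorem, some $\mathcal F_{n_0}$ contains a nonempty open set $\mathcal O\subseteq\{\theta>1/2\}$. Fix $M\in\mathcal O$, and shrink $\mathcal O$ around $M$ so that $|\theta-\theta(M)|<1/40$ on it.

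Apply Lemma 4 with $\gamma=1/40$. For $n\ge n_0$, (F2) gives

$$\mu_n(M^+)=\lim_j\mu_n(M_j)\ge\theta(M)-3/40.$$

Letting $n\to\infty$, we obtain $\theta(M)-3/40\le\theta(M^+)<\theta(M)/2+1/40$. Thus $\theta(M)<1/5$, which contradicts $\theta(M)>1/2$. ∎

## 6 A Decision Algorithm and Its Complexity

Alg. 1 collects the preceding results. By Thm. 1 and Lemma 1, it is sound and complete in the setting of Sec. 2.

**Algorithm 1** EST$(\mathbf x,\mathbf y,\mathcal G,\mathbb D)$

1. Compute $\mathbf Y^+$ and the direct vertices.
2. For each $V\in\mathbf Y^+$, solve the linear program given by (O1)–(O3) and Eq. (4).
3. If some program is feasible, return FAIL.
4. Otherwise, return the estimator of Sec. 4, built from the Farkas multipliers.

### 6.1 Triangle-Free Diagrams

A diagram is *triangle-free* if no three vertices are pairwise adjacent. For such diagrams, the programs shrink to one unknown per child.

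**Proposition 2.** *In the setting of Theorem 1, let $\mathcal G$ be triangle-free. Then $V$ is obstructed if and only if it is not direct and there are reals $c_W$, for $W\in\mathrm{ch}(V)$, such that:*

- *$\sum_{W\in\mathrm{ch}(V)\cap\mathbf S_i}c_W=1$ whenever $V\in\mathbf A_i$;*
- *$c_W=0$ for direct $W$, and $c_W\le0$ for unobstructed $W$.*

*Estimability can therefore be decided in polynomial time, in reverse topological order.*

*Proof.* Given $c$, let $H_V=\{0,1\}$ and let all other sets be $\{0\}$. Put $r_V=-h_V$, put $r_W=c_Wh_V$ for the children of $V$, and let the other arrays vanish. Condition (O4) can fail only at children with $c_W>0$, and these are obstructed. For each such child, add a large multiple of its canonical obstruction, working on the products of the state sets. That obstruction has a single row at $W$, and this row has a negative entry. Choosing entries componentwise shows that the sum satisfies (O4). Conditions (O1)–(O3) are preserved by sums.

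Conversely, take a canonical obstruction at $V$. Let $\mathbf g$ assign $1$ to $V$ and $0$ elsewhere, and put $c_W=r_W(0|\mathbf g)$. The equalities follow from (O1)–(O3). It remains to show that $c_W>0$ implies that $W$ is obstructed.

If $W$ lies in no $\mathbf A_i$, then $r_W=-h_W$ on $\{0,1\}$, with all other arrays zero, is an obstruction at $W$. Otherwise let $W\in\mathbf A_i$, and choose $h$ with $r_W(h|\mathbf g)\le0$. Change the state of $W$ from $0$ to $h$. By (O1), the change in $r_W$ is cancelled by the changes in the arrays of its children in $\mathbf S_i$. None of these children has $V$ as a parent, so the change is the same at $\mathbf g$ as at $\mathbf 0$. Hence $r_W(h|\mathbf 0)=r_W(h|\mathbf g)-c_W<0$, and $r$ is itself an obstruction at $W$. ∎

### 6.2 Arbitrary Markovian Diagrams

In general, the programs in Alg. 1 have doubly exponential size. The next theorem shows that this cost is inherent in the problem.

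**Theorem 2.** *In the setting of Theorem 1, deciding estimability is 2EXPTIME-complete. Hardness holds even when the effect is identifiable, $\mathbf X$ and $\mathbf Y$ are single variables, and every input records all variables that it does not set.*

By the time hierarchy theorem, no algorithm decides this problem in singly exponential time.

*Proof.* We have $|H_W^*|\le2^{2^{|\mathbf V|}}$, and linear programming takes polynomial time. So the problem is in 2EXPTIME. For hardness, we encode Horn rules in obstructions.

**Tower programs.** Let $D_0=\{0,1\}$ and $D_{k+1}=D_k\times D_k$ for $k<n$. A *tower program* is a finite set of rules $\alpha_1\wedge\dots\wedge\alpha_s\to\alpha_0$ over these sorts. The $\alpha_i$ are atoms, except that $\alpha_0$ may be $\bot$. Each atom has at most three arguments, all taken from a pool of nine variables per sort.

The built-in predicates are $\mathrm{Zero}$ and $\mathrm{One}$ on $D_0$, and $\mathrm{Pair}(a,b,c)$, which means $c=(a,b)$. They occur only in rule bodies. The program is *satisfiable* if the other predicates can be interpreted so that all rules hold.

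Unsatisfiability is 2EXPTIME-hard, by the doubling construction used for existential rules in [4], which we recall. On $D_0$, use the rules

$$\mathrm{Zero}(a)\to\mathrm{First}(a),\qquad \mathrm{One}(a)\to\mathrm{Last}(a),\qquad \mathrm{Zero}(a)\wedge\mathrm{One}(b)\to\mathrm{Next}(a,b).$$

On $D_{k+1}$, use $\mathrm{Pair}$ to express the following rules.

- The pair $(a,a)$ is first if $a$ is first, and last if $a$ is last.
- The pair $(a,b')$ follows $(a,b)$ if $b'$ follows $b$.
- The pair $(a',b')$ follows $(a,b)$ if $a'$ follows $a$, $b$ is last and $b'$ is first.

These rules derive a successor relation on the $2^{2^n}$ elements of $D_n$.

Take a deterministic one-tape machine running in doubly exponential time, and an input word. Choose $n$ polynomial in the length of the word so that the computation table fits in $D_n\times D_n$. For each possible cell content $e$, use a predicate $\mathrm{Cell}_e(t,p)$. Unary predicates marking the input positions and the blank remainder specify the first row. Further rules derive each cell from its at most three neighbors in the previous row. An accepting cell implies $\bot$. Each rule uses at most six variables. The program is unsatisfiable exactly when the machine accepts.

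**Equality rules.** For each variable $w$, define its *demand* $\delta(w)$. If $w$ has sort $D_0$, it is $\mathrm{One}(w)$. Otherwise it is $\mathrm{Pair}(p,q,w)$, where $p,q$ are the first two variables of the preceding sort. Add a predicate $\mathrm{Eq}$ on each sort. For distinct variables $w,w'$ of one sort, add these rules:

- **(E1)** $\delta(w)\wedge\delta(w')\to\mathrm{Eq}(w,w')$, and on $D_0$ also $\mathrm{Zero}(w)\wedge\mathrm{Zero}(w')\to\mathrm{Eq}(w,w')$.
- **(E2)** $\alpha\wedge\mathrm{Eq}(w,w')\to\alpha'$, where $\alpha$ is any atom, possibly built-in, and $\alpha'$ replaces one occurrence of $w$ in $\alpha$ by $w'$.

There are polynomially many atoms and rules. The added rules hold when $\mathrm{Eq}$ is equality.

**Core vertices and registers.** The *core vertices* are, in order, a vertex $Y$, the program variables by increasing sort, and a collection of *checks*. We introduce formal symbols called *registers*, each with a set of core vertices as its *scope*:

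- $u$, with scope $\{Y\}$;
- $\rho_\alpha$ for each atom $\alpha$, with scope consisting of $Y$ and the variables of $\alpha$;
- $b_w$ for each variable $w$ of sort $D_0$, with scope $\{w\}$.

Each core vertex $W$ carries an integer linear form $\ell_W$ in the registers. Put $\ell_Y=-u$ and $\ell_w=u-\rho_{\delta(w)}$. There is one check for each nonzero form among

$$-u,\qquad u-b_w-\rho_{\mathrm{Zero}(w)},\qquad \sum_{i=1}^s\rho_{\alpha_i}-\rho_{\alpha_0}-(s-1)u. \tag{9}$$

Here $w$ ranges over the variables of sort $D_0$, the last form ranges over all rules, and $\rho_\bot=0$.

**Diagram and inputs.** Each core vertex is a parent of all later core vertices. A further vertex $X$ has the single edge $X\to Y$. We add sinks, each having all core vertices as parents. There is one sink $\bar T$ for each core vertex $T$. Each register also gets $d$ *positive* and $d$ *negative copies* as sinks, where $d$ bounds the absolute values of the coefficients in the forms. The query is $P_x(y)$, so $\mathbf Y^+=\{Y\}$.

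For $T\in\mathbf S$, let $\langle T,\mathbf S\rangle$ denote the input $P_{\mathbf V\setminus\mathbf S}(T\,|\,\mathbf S\setminus\{T\})$. To *freeze* a set $\mathbf S$ at a core vertex $T$ means the following. If $T\in\mathbf S$, add the input $\langle T,\mathbf S\rangle$. Otherwise, add $\langle T,\{T,\bar T\}\rangle$ and $\langle T,\mathbf S\cup\{T,\bar T\}\rangle$. In both cases, (O1) implies that $r_{\mathbf S}$ does not depend on $h_T$. We freeze:

1. each pair of a positive and a negative copy of one register, at every core vertex;
2. for each core vertex $W$, a set consisting of $W$ and copies whose signed sum is $-\ell_W$, at every core vertex;
3. each single copy of a register, at every core vertex outside its scope.

The construction takes polynomial time. Every input $\langle T,\mathbf S\rangle$ conditions on a child of $T$, so no vertex is direct.

Take any arrays satisfying (O1), and fix the states of $X$ and of all sinks. Read each register as the array of its first positive copy. By item 3, it depends only on its scope. By items 1 and 2,

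$$r_W=\ell_W+\text{constant}\qquad\text{for every core vertex }W. \tag{10}$$

If (O3) holds and the fixed states are $0$, then these constants are zero and every register vanishes at $\mathbf 0$.

**The effect is identifiable.** Let two models agree on the inputs. By Eq. (3), the logarithms of the ratios of their kernels satisfy (O1). The derivation of Eq. (10) did not use finiteness, so it applies to them.

Consider the check with form $-u$. Its log-ratio does not depend on its own value. Both rows sum to one, so the log-ratio is zero, and hence $u$ is constant. Then the log-ratio at $Y$ does not depend on $y$, so it is zero as well. The two models have the same $P_x(y)=P(y|x)$.

**A satisfying interpretation gives an obstruction.** Let $H_Y=\{0,1\}$. Let $H_w$ be the sort of $w$, with its all-zero element distinguished. Give $X$ and the checks the set $\{0\}$, and give the sinks the set $\{0,1\}$. Put

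$$u=h_Y,\qquad b_w=h_w,\qquad \rho_\alpha=h_Y\cdot\mathbb 1[\alpha\text{ is true at }\mathbf h].$$

Set $r_X=0$, and set $r_W=\ell_W$ for core vertices. A positive or negative copy of a register $\rho$ gets the array $\pm\rho-\Lambda h$, and $\bar T$ gets $-\ell_T-\Lambda h$. Here $h$ is the sink's own state and $\Lambda$ is large. Each array depends only on its vertex and that vertex's parents. Conditions (O1)–(O3) hold by construction.

We check (O4). It holds at $Y$ because $r_Y(1|0)=-1$. It holds at $w$ because the demand $\delta(w)$ can always be met. It holds at the checks because all forms in Eq. (9) are nonpositive. It holds at the sinks by the choice of $\Lambda$. So $Y$ is obstructed.

**An obstruction gives a satisfying interpretation.** Take an obstruction at $Y$, and fix $X$ and the sinks at $0$. Then $r_W=\ell_W$ for core vertices. No scope contains a check, so the rows of the checks are constant. By (O4), all forms in Eq. (9) are therefore nonpositive everywhere. Also by (O4), we can fix $h_Y$ with $u>0$.

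Say that an atom $\alpha$ *holds* at an assignment of states if $\rho_\alpha\ge u$. By Eq. (9), every rule holds at every assignment, and $\mathrm{Zero}(w)$ holds at $h_w=0$. By (O4) at $w$, the demand $\delta(w)$ can be met whatever the states of the earlier variables are.

Define maps $\iota_w$ from the sort of $w$ to $H_w$. On $D_0$, put $\iota_w(0)=0$, and let $\iota_w(1)$ meet the demand. On higher sorts, let $\iota_w(a,b)$ meet the demand when $p$ and $q$ have states $\iota_p(a)$ and $\iota_q(b)$. By (E1), $\mathrm{Eq}(w,w')$ holds at $(\iota_w(a),\iota_{w'}(a))$ for every element $a$.

Now consider a predicate and a tuple of elements. Name the elements by variables, with different elements receiving different variables, and apply the maps $\iota$. Whether the resulting atom holds does not depend on the naming. Indeed, two namings use at most six variables of each sort, so three remain unused. By (E2), we can move the arguments one at a time to distinct unused variables, and then to the second naming.

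We have thus defined relations on the sorts $D_k$ that satisfy all rules. The built-in predicates contain their standard interpretations, by the choice of $\iota$. They occur only in the bodies of the original rules, so shrinking them to the standard interpretations preserves those rules. The program is satisfiable.

Hence $Y$ is obstructed exactly when the program is satisfiable. By Thm. 1, the effect is estimable exactly when the machine accepts. ∎

## 7 Conclusion

We studied when a causal effect can be estimated consistently from conditional and experimental studies, for positive Markovian models with countably infinite domains and ancestral inputs. In this setting, estimability is equivalent to the infeasibility of finite linear systems (Thm. 1 in Sec. 3). Their dual certificates give estimators (Sec. 4), and their solutions show that no estimator exists (Sec. 5). The decision problem takes polynomial time on triangle-free diagrams and is 2EXPTIME-complete on arbitrary Markovian diagrams (Prop. 2 and Thm. 2 in Sec. 6). The criterion does not cover unobserved confounders, non-ancestral inputs, continuous variables or a mixture of finite and infinite domains. Extending it to these cases, and finding tail conditions under which the estimators attain a rate, are left open.

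## References

[1] E. Bareinboim and J. Pearl. Causal inference and the data-fusion problem. *PNAS*, 2016.

[2] A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185, 2026.

[3] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 1974.

[4] A. Calì, G. Gottlob, and A. Pieris. Towards more expressive ontology languages: The query answering problem. *Artificial Intelligence*, 2012.

[5] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 1994.

[6] A. Gabrielsen. Consistency and identifiability. *Journal of Econometrics*, 1978.

[7] Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[8] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 1960.

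[9] J. J. R. Lee and I. Shpitser. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.

[10] S. Lee and E. Bareinboim. Causal identification with matrix equations. *NeurIPS*, 2021.

[11] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[12] O. J. Maclaren and R. Nicholson. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826, 2019.

[13] J. Pearl. Causal diagrams for empirical research. *Biometrika*, 1995.

[14] J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

[15] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[16] E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 2019.
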